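# The Exact Value of Noise Memory in Private Federated Learning under Random Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The error feedback method CERF gives each client a private memory, keeps privacy noise out of it, and overwrites it at every participation. We ask what a client should remember about its own noise. We study $J$ cycles of $K$ rounds under random allocation, with a server that knows the schedule and adds up securely aggregated uploads. For large populations and models, we determine the smallest running-sum error of any client-side rule, including nonlinear and biased rules, with the exact constant. The optimum is attained by Alternating Noise Feedback (ANF), in which a client stores one noise vector and feeds it back with alternating sign and decreasing amplitude. In units of the single-query Gaussian variance, the optimal error is asymptotically $KJ/4$ for $1\ll J\ll K$ and $J^2$ for $J\gg K$, with an explicit crossover. A clean memory gives $KJ^2$. In the first regime, overwriting the stored noise doubles the error. With a fixed cyclic order in place of random allocation, memory gives no gain.

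## 1 Introduction

In private federated learning (FL) with secure aggregation, each client adds a share of the noise and the server observes one sum per round (Bonawitz et al., 2017). The model is the running sum of these aggregates. The noise in the running sum is therefore a standard measure of the cost of differential privacy (DP) (Denisov et al., 2022).

Clean Error Residual Feedback (CERF; Anonymous, 2026) adds client memory to this system. Its residual is clean, meaning that it contains no noise. The residual is overwritten at each participation and fed back selectively, on the transmitted coordinates only. Clients are scheduled by random allocation, so each takes one random round in every cycle.

Two issues remain. First, the evidence for a clean residual is a comparison with one alternative, in which stored noise is added to the next update and clipped. Second, CERF relies on amplification by random allocation (Feldman & Shenfeld, 2025), which requires a hidden schedule. Its server runs the allocation and contacts the selected clients, so this amplification does not apply against the server.

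We show that the two issues are linked. A public random allocation does improve privacy, but only if clients remember their noise. Our contributions are:

- We introduce ANF and prove that its error is optimal, including the constant, among all rules that clients can run on their own.
- We determine the cost of forgetting. A clean memory loses a factor $\Theta(\min\{K,J\})$. Remembering noise for $\ell$ participations loses $\sec^2\frac{\pi}{2\ell+2}$ when $1\ll J\ll K$.
- We show that no balanced once-per-cycle schedule improves on random allocation by more than a factor 4, and that a fixed order removes the whole gain.
- We extend noise feedback to the sparsified uploads of CERF, using cohorts of logarithmic size.

## 2 Related Work

Matrix mechanisms correlate noise across rounds (Denisov et al., 2022; Choquette-Choo et al., 2023). For $J$ separated participations in $T$ rounds, their optimal squared error is $\Theta(J^2+J\log^2T)$ (Kalinin et al., 2025). They are run by a trusted curator or by cohorts that pass secrets to one another (Ball et al., 2024; Bienstock et al., 2024). Our lower bound shows that, under random allocation with $J\ll K$, client memory cannot replace these tools.

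The idea of a party cancelling its own noise is not new. Mo & Murray (2017) use it for consensus, and Reshef & Levy (2025) use it in FL with partial participation. Stevens et al. (2022) split inputs across overlapping aggregation groups. Closest to us, Sabater et al. (2026) obtain central accuracy for a single average with publicly known interactions, and show that static topologies can fail. The telescoping noise in our Section 5.4 has their form. Bellet et al. (2025) optimize client-local correlations numerically, for gossip under local DP. To our knowledge, no earlier work determines the optimal error of client-local noise under random allocation, even in order.

Nikolov & Tang (2024) show that Gaussian noise is nearly optimal among unbiased central mechanisms. Our lower bound is in the same spirit. It also uses the independence of the clients, allows bias, and keeps the constant. Table 1 compares the guarantees.

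**Table 1:** Running-sum error without sparsification, in units of the single-query variance.

| Method | Schedule | Requires | Error |
|---|---|---|---|
| Independent noise | public | nothing further | $KJ^2$ |
| CERF's amplified bound | hidden | large noise multiplier | $4J^2$ |
| Matrix mechanisms | public | curator or shared secrets | $\Theta(J^2+J\log^2T)$ |
| ANF | public | one private vector | $V^*\le\big(J+\frac12\sqrt{K(J+3)}\big)^2$ |

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $n$ clients and $T=KJ$ rounds, divided into $J\ge2$ cycles of length $K\ge2$. A schedule places each client in one round of each cycle. We write $\mathcal W^t$ for the cohort of round $t$, $c(t)$ for its cycle, and $r=n/K$.

In cycle $c$, client $m$ holds a clipped update $x_{m,c}\in\mathbb R^d$, which we call its input. We scale the clipping threshold so that $\|x_{m,c}\|\le1$. The client uploads $s_{m,c}\in\mathbb R^d$. As in CERF, the server observes $y^t=\sum_{m\in\mathcal W^t}s_{m,c(t)}$ and adds $y^t/r$ to the model. Uploads are dense until Section 5.4. The error is

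$$\mathrm{Err}=\sup_x\max_{t\le T}\frac1d\,\mathbb E\Big\|\sum_{t'\le t}\sum_{m\in\mathcal W^{t'}}\big(s_{m,c(t')}-x_{m,c(t')}\big)\Big\|^2. \tag{1}$$

**Definition 1 (Local rule).** *In a local rule, each client computes its uploads from its own inputs, the schedule, and private randomness that is independent across clients. The rule has noise memory $\ell\in\{0,1,\dots,\infty\}$ if, on zero inputs, $s_{m,c}$ and $s_{m,c'}$ are uncorrelated whenever $|c-c'|>\ell$.*

Rules may be nonlinear, biased, non-Gaussian and different for each client. A clean residual with fresh noise has $\ell=0$. A state overwritten from the current input and fresh randomness has $\ell=1$. The case $\ell=\infty$ imposes no restriction.

### 3.2 Threat Model

The server follows the protocol and knows the entire schedule. Adjacent datasets differ in one client, whose inputs are zero in one of them. That client still runs the rule. Inputs may depend arbitrarily on earlier aggregates.

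We call a rule *$\mu$-private* if $(y^t)_{t\le T}$ is $(\alpha,\alpha\mu^2/2)$-Rényi DP for all $\alpha>1$. This implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP (Mironov, 2017). A single Gaussian query needs variance $1/\mu^2$.

## 4 Proposed Solution

### 4.1 ANF Algorithm

Set $F_0=0$ and define

$$F_i=\min_{0<\rho<1}\Big\{\frac1{1-\rho^2}+\frac{K-1}{2(1+\rho)}+\frac{F_{i-1}}{\rho^2}\Big\},\qquad V^*=K-1+\big(1+\sqrt{F_{J-1}}\big)^2. \tag{2}$$

Let $\rho_i$ be the minimizer for $F_i$. The positive amplitudes $b_c$ and the fresh variances $a_c$ are

$$b_1^2=\frac{\sqrt{F_{J-1}}}{1+\sqrt{F_{J-1}}},\quad a_1=1-b_1^2,\qquad b_c=\rho_{J-c+1}b_{c-1},\quad a_c=b_{c-1}^2-b_c^2\quad(c\ge2).$$

**Algorithm 1** ANF at client $m$, with noise level $v$

1. Draw $z\sim\mathcal N(0,\frac vnI_d)$ and set $u_0=0$.
2. At the allocated round of each cycle $c=1,\dots,J$:
   - compute the clipped update $x_{m,c}$;
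   - set $u_c=(-1)^cb_cz$ and draw $\nu_c\sim\mathcal N(0,\frac{a_cv}nI_d)$;
   - upload $s_{m,c}=x_{m,c}+\nu_c+u_c-u_{c-1}$.

The algorithm rests on three choices. First, stored noise bypasses the clip and is subtracted. It therefore takes no clipping budget and does not accumulate.

Second, the sign alternates. Moving the running noise from $z$ to $-z$ puts $2z$ into the upload, so an upload can carry four times the variance of the running noise.

Third, the amplitude shrinks to make room for the fresh noise. Since $a_1+\dots+a_c+b_c^2=1$, a client's running noise has variance exactly $v/n$ after every upload.

### 4.2 Random Allocation

Under random allocation, every client draws an independent uniform round in every cycle. Let $P_m\in\{0,1\}^{T\times J}$ mark the round of client $m$ in each cycle, and let $\Pi=\mathbf 1\mathbf 1^\top/K\in\mathbb R^{K\times K}$. For $A\in\mathbb R^{J\times J}$ define

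$$\widehat{\mathcal M}(A)=\frac1n\sum_mP_mAP_m^\top,\qquad \mathcal M(A)=\frac1K\big[A\otimes\Pi+\mathrm{Diag}(A)\otimes(I-\Pi)\big]. \tag{3}$$

The second matrix is the expectation of the first under random allocation.

**Definition 2 (Mixed schedule).** *For $0\le\gamma<1$, a schedule is $\gamma$-mixed if $(1-\gamma)\mathcal M(A)\preceq\widehat{\mathcal M}(A)\preceq(1+\gamma)\mathcal M(A)$ for every $A\succeq0$.*

**Lemma 1.** *If $n\ge3T\gamma^{-2}\ln(2T/\beta)$, random allocation is $\gamma$-mixed with probability at least $1-\beta$.*

Appendix A proves the lemma. Formula (3) explains why reshuffling helps. Cancellation between cycles acts only on the cycle totals, through $\Pi$. The other $K-1$ directions of each cycle keep the full variance of the uploads.

## 5 Theoretical Analysis

### 5.1 Privacy Guarantee

Let $\mathbf 1_c$ be the indicator of the first $c$ cycles. For a positive definite $\Gamma\in\mathbb R^{J\times J}$, put

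$$S(\Gamma)=\max_{G\succeq0,\ G_{cc}=1}\langle\Gamma^{-1},G\rangle+\sum_c\frac{K-1}{\Gamma_{cc}},\qquad R(\Gamma)=\max_c\mathbf 1_c^\top\Gamma\mathbf 1_c,$$

$$V_\ell=\inf\big\{S(\Gamma)R(\Gamma):\ \Gamma\succ0,\ \Gamma_{cc'}=0\text{ for }|c-c'|>\ell\big\}. \tag{4}$$

**Theorem 1 (Privacy and error).** *Fix a $\gamma$-mixed schedule. Suppose each client adds $\mathcal N(0,v\Gamma/n)$ noise to its $J$ inputs, independently in each coordinate. If $v\ge S(\Gamma)/((1-\gamma)\mu^2)$, the rule is $\mu$-private and $\mathrm{Err}\le vR(\Gamma)$. In particular, ANF is $\mu$-private with*

$$\mathrm{Err}=v=\frac{V^*}{(1-\gamma)\mu^2}.$$

Appendix B contains the proof.

**Remark 1.** Suppose only $n_0$ clients, fixed in advance, keep their noise secret and finish the run. If their schedule is $\gamma$-mixed, the same proof applies with $v/n_0$ in place of $v/n$. A client that leaves has running noise of variance at most $v/n_0$. The error therefore grows by at most $n/n_0$.

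### 5.2 Optimality

**Theorem 2 (Lower bound).** *Let $d\ge J$. Every $\mu$-private local rule satisfies*

$$\mathrm{Err}\ge(1-\varepsilon)\frac B{\mu^2},\qquad\varepsilon=\gamma+\frac{32B}n+\frac{J+2\mu^2}d+\frac{8\sqrt{dB}}{n\mu}, \tag{5}$$

*in each of the following cases:*

*(a) the schedule is $\gamma$-mixed, the rule has noise memory $\ell$, and $B=V_\ell$;*

*(b) all cohorts have size at most $(1+\gamma)r$, and $B=\max\{J^2,K(J+3)/4\}$;*

*(c) the cohorts are as in (b), the same cohorts recur in every cycle, and $B=KJ^2$.*

*For unbiased rules the last term of $\varepsilon$ can be omitted.*

Appendix C contains the proof.

**Remark 2.** Fix $K,J,\mu$ and let $n,d\to\infty$ with $d=o(n^2)$. By Lemma 1 and Theorems 1 and 2(a), the best error with memory $\ell$ under random allocation converges in probability to $V_\ell/\mu^2$. Case (c) covers cyclic participation (Cho et al., 2023). There, no rule is asymptotically better than independent noise.

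### 5.3 The Value of Memory

**Theorem 3 (Unrestricted memory).** *We have $V_\infty=V^*$. Moreover, $Y=\sqrt{V^*}$ satisfies*

$$\Big|\,Y-\frac{K-1}8\ln\Big(1+\frac{8Y}{K-1}\Big)-J\,\Big|\le4+\ln J. \tag{6}$$

**Theorem 4 (Limited memory).** *We have $V_0=KJ^2$. For $1\le\ell\le\infty$, with $\lambda_\ell=4\cos^2\frac\pi{2\ell+2}$,*

$$J^2+\frac{(K-1)J^2}{(1+\sqrt{\lambda_\ell J})^2}\ \le\ V_\ell\ \le\ \bigg(J+\sqrt{(K-1)\Big(1+\frac{J-1}{\lambda_\ell}\Big)}\bigg)^2. \tag{7}$$

Both theorems are proved in Appendix D.

**Remark 3.** Theorem 3 and Remark 2 show that ANF is asymptotically optimal. There are two regimes, joined by (6).

- If $J\to\infty$ and $J/K\to0$, then $V_\ell\sim T/\lambda_\ell$. The optimum is $T/4$, overwriting gives $T/2$, and a clean residual gives $TJ$.
- If $J/K\to\infty$, then $V_\ell\sim J^2$ for every $\ell\ge1$. A curator releasing only the final sum would need the same Gaussian variance.

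By (7), $V^*$ is at most four times the bound in Theorem 2(b), and the ratio tends to 1 in both regimes. In these regimes random allocation is thus an asymptotically optimal balanced once-per-cycle schedule.

### 5.4 Selective Noise Feedback under Sparsification

Now let the inputs be CERF's clipped and masked updates, including its clean gradient residual. Then (1) measures the privacy noise alone. The masks are independent of the schedule and the noise, and are announced at the start of their cycle. Let $K_{c,j}$ count the rounds of cycle $c$ that keep coordinate $j$. Let $\bar J$ be the average over $j$ of the number of cycles with $K_{c,j}>0$.

Each client also stores a noise residual $u$, initially zero. Whenever it transmits coordinate $j$, it does the following:

1. It draws $z\sim\mathcal N(0,v/r)$ and $\nu\sim\mathcal N(0,v/(rK_{c,j}))$.
2. It adds $\nu+z-u[j]$ in place of CERF's noise.
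3. It overwrites $u[j]$ with $z$.

**Theorem 5 (Sparsified uploads).** *Let $0<\gamma<1$, $r\ge20\gamma^{-2}\ln(2dT/\beta)$ and $v=2J/((1-\gamma)\mu^2)$. With probability at least $1-\beta$ over the random allocation, this rule is $\mu$-private and*

$$\mathrm{Err}\le\frac{1+\gamma}{1-\gamma}\cdot\frac{2J(\bar J+K)}{\mu^2}.$$

Appendix E contains the proof.

**Remark 4.** At sparsification rate $p$ and with equal cohorts, CERF needs error $pKJ^2/\mu^2$ against its own server. The Rényi bound in its hidden-schedule analysis corresponds to $4pJ^2/\mu^2$. If the mask is redrawn once per cycle, then $\bar J=pJ$. For $pJ\ge K$, Theorem 5 then matches the hidden-schedule figure, up to the factor in $\gamma$, with a public schedule and no extra uploads.

## 6 Numerical Values

Table 2 evaluates (2) at the cycle lengths of the CERF experiments. The entries are the limits of Remark 2, not measurements.

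**Table 2:** Optimal error times $\mu^2$, for $T=180$.

| $K$ | $J$ | Clean, $V_0$ | ANF, $V^*$ | Ratio |
|---|---|---|---|---|
| 20 | 9 | 1620 | 191.7 | 8.45 |
| 45 | 4 | 720 | 119.9 | 6.01 |
| 90 | 2 | 360 | 128.0 | 2.81 |

## 7 Limitations

Our results concern running-sum error, and we make no claim about test accuracy. The exact constants need $n\gg T\log T$ and a small $\varepsilon$ in (5). The CERF populations are too small for these bounds to be sharp, although Lemma 3 can calibrate the noise on the realized schedule.

The lower bound assumes a server that sums the aggregates. It does not cover other decoders, or clients that exchange secrets, including through the broadcast. For sparsified uploads we prove only an upper bound. Stored noise must remain secret after it is used.

## 8 Conclusion

Under a public random allocation, the best use of client memory is to keep one noise vector and alternate its sign. We have determined the resulting error, together with the losses from cleaning the memory, overwriting it, or fixing the order of the clients. The exact optimum under masks that change every round remains open.

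## A Random Allocation

**Lemma 2 (Matrix Chernoff; Tropp, 2012).** *Consider a sum of independent positive semidefinite matrices of dimension at most $T$ and norm at most $L$, whose means add to $I$. For $0<\gamma<1$, its extreme eigenvalues satisfy $\Pr[\lambda_{\min}\le1-\gamma]\le Te^{-\gamma^2/(2L)}$ and $\Pr[\lambda_{\max}\ge1+\gamma]\le Te^{-\gamma^2/(3L)}$.*

*Proof of Lemma 1.* Let $\pi_m=P_m\mathbf 1$. For $w\in\mathbb R^J$ we have $P_mw=(\mathrm{Diag}(w)\otimes I)\pi_m$. The inequalities for $A=ww^\top$ therefore follow by congruence from those for $A=\mathbf 1\mathbf 1^\top$. The case of general $A\succeq0$ follows by summation.

Let $M=\mathbb E\,\pi_m\pi_m^\top$. Every possible $\pi_m$ lies in the range of $M$. By symmetry, $\pi_m^\top M^+\pi_m$ is the same for all of them, so it equals its mean $\mathrm{rank}\,M\le T$. On the range of $M$, apply Lemma 2 to the matrices $M^{-1/2}\pi_m\pi_m^\top M^{-1/2}/n$ with $L=T/n$. ∎

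We will also use two identities. For every $P_m$, every $A$ and every diagonal $A'$,

$$K\,P_m^\top\big[A\otimes\Pi+A'\otimes(I-\Pi)\big]P_m=A+(K-1)A'. \tag{8}$$

With $\Delta=\mathrm{Diag}(\Gamma)^{-1}$ we have $\mathcal M(\Gamma)^{-1}=K[\Gamma^{-1}\otimes\Pi+\Delta\otimes(I-\Pi)]$, and so

$$P_m^\top\mathcal M(\Gamma)^{-1}P_m=\Gamma^{-1}+(K-1)\Delta. \tag{9}$$

## B Privacy Analysis

The next lemma is a Rényi form of the adaptivity theorem of Denisov et al. (2022).

**Lemma 3.** *Suppose uploads are inputs plus data-independent noise that is independent across coordinates. On the rounds that transmit coordinate $j$, let the aggregate noise be $\mathcal N(0,\Sigma_j)$ with $\Sigma_j\succ0$, and let $\chi_j$ list one client's inputs to that coordinate. If $\sum_j\chi_j^\top\Sigma_j^{-1}\chi_j\le\mu^2$ for every client and all admissible inputs, the rule is $\mu$-private.*

*Proof.* Condition on all randomness other than the noise, so that inputs are functions of earlier aggregates. Write $\Sigma_j=L_jL_j^\top$ with $L_j$ lower triangular, and multiply coordinate $j$ of the transcript by $L_j^{-1}$. This is a causal bijection.

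Given the past, each transformed round is Gaussian with identity covariance. On a common past, its means under two adjacent datasets differ by a vector $\delta_t$ with entries $(L_j^{-1}\chi_j)_t$, up to sign. Thus $\sum_t\|\delta_t\|^2\le\mu^2$ on every path.

The likelihood ratio is $\exp\sum_t(\langle\delta_t,\zeta_t\rangle-\|\delta_t\|^2/2)$, where the $\zeta_t$ are standard Gaussian innovations under the reference dataset. Its $\alpha$-th power is a mean-one exponential martingale multiplied by $\exp(\frac{\alpha(\alpha-1)}2\sum_t\|\delta_t\|^2)$. Its mean is therefore at most $e^{\alpha(\alpha-1)\mu^2/2}$. ∎

*Proof of Theorem 1.* Every coordinate has covariance $v\widehat{\mathcal M}(\Gamma)\succeq(1-\gamma)v\mathcal M(\Gamma)$. Let $G$ be the Gram matrix of a client's inputs, so that $G_{cc}\le1$. By (9),

$$\sum_j\chi_j^\top\Sigma_j^{-1}\chi_j\le\frac{\langle\Gamma^{-1}+(K-1)\Delta,\,G\rangle}{(1-\gamma)v}\le\frac{S(\Gamma)}{(1-\gamma)v}\le\mu^2.$$

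Lemma 3 gives privacy. At any time, each client's running noise has variance at most $vR(\Gamma)/n$. This gives the error bound.

For ANF, $\Gamma=\mathrm{Diag}(a)+ww^\top$, where $w_1=-b_1$ and $w_c=(-1)^c(b_{c-1}+b_c)$ for $c\ge2$. Hence $\mathbf 1_c^\top\Gamma\mathbf 1_c=1$ for all $c$, and $\Gamma_{cc}=2b_{c-1}(b_{c-1}+b_c)$ for $c\ge2$. Since $\Gamma^{-1}\preceq\mathrm{Diag}(a)^{-1}$,

$$S(\Gamma)\le\Psi(b):=K-1+\frac1{1-b_1^2}+\sum_{c=2}^J\Big[\frac1{b_{c-1}^2-b_c^2}+\frac{K-1}{2b_{c-1}(b_{c-1}+b_c)}\Big]. \tag{10}$$

With $\rho=b_c/b_{c-1}$, the bracket equals $b_{c-1}^{-2}\big[\frac1{1-\rho^2}+\frac{K-1}{2(1+\rho)}\big]$. Backward induction shows that the minimum of the sum, given $b_1$, is $F_{J-1}/b_1^2$. For $y>0$,

$$\min_{0<\rho<1}\Big\{\frac1{1-\rho^2}+\frac{y^2}{\rho^2}\Big\}=(1+y)^2,\quad\text{attained at }\rho^2=\frac y{1+y}. \tag{11}$$

The minimum of $\Psi$ over $1>b_1>\dots>b_J\ge0$ is therefore $V^*$, and the amplitudes of Section 4.1 attain it. ∎

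## C Lower Bound

Fix a $\mu$-private local rule with $\mathrm{Err}=V<\infty$. The error in a cycle total is a difference of two running errors, so its second moment is at most $4dV$. It is a sum of independent client terms, so every upload is square integrable.

Let $s_m(x)\in\mathbb R^{J\times d}$ be the uploads of client $m$ on input $x$, and define

$$\xi_m=s_m(0)-\mathbb Es_m(0),\qquad\Gamma_m=\tfrac1d\mathbb E\,\xi_m\xi_m^\top,\qquad\bar\Gamma=\sum_m\Gamma_m,\qquad\Sigma=\sum_mP_m\Gamma_mP_m^\top.$$

Evaluating (1) at the ends of the cycles gives $R(\bar\Gamma)\le V$.

### C.1 A Test for Arbitrary Rules

**Lemma 4.** *Let $X\in\mathbb R^{J\times J}$ have unit rows, and let $\Lambda\succeq0$ be diagonal with trace $\tau>0$. Let $U_m\in\mathbb R^{T\times J}$ satisfy $P_m^\top U_m=\Lambda X$ for all $m$. With $Q=\frac1n\sum_m\mathrm{tr}(U_m^\top\Sigma U_m)$,*

$$\mu^2\Big(\frac Q{\tau^2}+\frac{32V}n+\frac2d\Big)\ge1-\frac Jd-\frac{8\sqrt{dV}}n.$$

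*For unbiased rules the last term can be omitted.*

*Proof.* Rescale so that $\tau=1$. Let $O\in\mathbb R^{J\times d}$ have uniformly random orthonormal rows. Then $x=XO$ has unit rows $x_c$ and is an admissible input. Put $h_m=s_m(x)-x-\mathbb Es_m(0)$.

We first bound $h_m$ for fixed $O$. Comparing the mean error of cycle $c$ when all clients hold $x$ and when all hold $0$ gives

$$\Big\|\sum_m\mathbb Eh_{m,c}\Big\|\le4\sqrt{dV}. \tag{12}$$

The left side vanishes for unbiased rules. Next, give each client $x$ or $0$ by an independent fair coin. The error of cycle $c$ is then a sum of independent terms. By the law of total variance, term $m$ has variance at least $\frac12\mathrm{Var}(h_{m,c})+\frac14\|\mathbb Eh_{m,c}\|^2\ge\frac14\mathbb E\|h_{m,c}\|^2$. Hence

$$\sum_m\mathbb E\|h_{m,c}\|^2\le16dV. \tag{13}$$

We now build the test. Let $\mathbf Y\in\mathbb R^{T\times d}$ be the transcript minus its mean on zero inputs. For $\eta\ge0$ and $d'=d-J+1$, put

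$$Z=U_m^\top\mathbf Y,\qquad f_O=\eta\langle O,Z\rangle-\frac{\eta^2\|Z\|_F^2}{2d'}.$$

A uniform unit vector $o\in\mathbb R^k$ satisfies $\mathbb Eo_1^{2i}\le(2i-1)!!/k^i$, and so $\mathbb Ee^{\langle o,z\rangle}\le e^{\|z\|^2/(2k)}$. Given the earlier rows, each row of $O$ is a uniform unit vector in a subspace of dimension at least $d'$. Thus $\mathbb E_Oe^{f_O}\le1$ for every fixed $Z$.

Let $\mathbb P_0$ be the law of the transcript on zero inputs, and let $\mathbb P_{m,O}$ be its law when only client $m$ holds $x$. Letting $\alpha\downarrow1$ gives $\mathrm{KL}(\mathbb P_{m,O}\|\mathbb P_0)\le\mu^2/2$. The Donsker–Varadhan inequality gives $\mu^2/2\ge\mathbb E_{m,O}f_O-\ln\mathbb E_0e^{f_O}$. Averaging over $O$ and applying Jensen's inequality to the logarithm,

$$\mu^2/2\ge\mathbb E_O\,\mathbb E_{m,O}f_O. \tag{14}$$

Under $\mathbb P_{m,O}$,

$$Z=U_m^\top\sum_{m'\ne m}P_{m'}\xi_{m'}+X^\top\Lambda(x+h_m).$$

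The first term is centered and independent of the second. The second is a convex combination, with weights $\Lambda_{cc}$, of rank-one matrices of norm $\|x_c+h_{m,c}\|$. Therefore

$$\mathbb E\langle O,Z\rangle=1+\sum_c\Lambda_{cc}\langle x_c,\mathbb Eh_{m,c}\rangle,$$

$$\mathbb E\|Z\|_F^2\le d\,\mathrm{tr}(U_m^\top\Sigma U_m)+2+2\sum_c\Lambda_{cc}\mathbb E\|h_{m,c}\|^2.$$

Average (14) over $m$, insert (12) and (13), and maximize over $\eta$. This yields

$$\mu^2\ge\frac{d'\,(1-4\sqrt{dV}/n)_+^2}{dQ+2+32dV/n},$$

which implies the claim. ∎

### C.2 Proof of Theorem 2

We may assume $V\le B/\mu^2$. In each case we give a test with $Q/\tau^2\le(1+\gamma)V/B$. Lemma 4 then gives $\mu^2V/B\ge1-\varepsilon$.

**Case (a).** Let $\Gamma=\bar\Gamma+\iota I$ with $\iota>0$. This matrix is feasible in (4), and $R(\Gamma)\le V+\iota J$. Semidefinite duality gives

$$\max_{G\succeq0,\ G_{cc}=1}\langle\Gamma^{-1},G\rangle=\min\{\mathrm{tr}D:\ D\text{ diagonal},\ D\succeq\Gamma^{-1}\}. \tag{15}$$

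Both programs are strictly feasible. Hence optimal $G=XX^\top$ and $D$ exist, and they satisfy $\Gamma^{-1}X=DX$.

Take $U_m=\mathcal M(\Gamma)^{-1}P_mX$. By (9), $P_m^\top U_m=\Lambda X$ with $\Lambda=D+(K-1)\Delta$, so $\tau=S(\Gamma)$. Because the schedule is mixed,

$$\frac1n\sum_mU_mU_m^\top\preceq(1+\gamma)\mathcal M(\Gamma)^{-1}\mathcal M(G)\mathcal M(\Gamma)^{-1}=(1+\gamma)K\big[\Gamma^{-1}G\Gamma^{-1}\otimes\Pi+\Delta^2\otimes(I-\Pi)\big].$$

Take the inner product with $\Sigma$, and use (8) and $\bar\Gamma\preceq\Gamma$:

$$Q\le(1+\gamma)\big\langle\bar\Gamma,\ \Gamma^{-1}G\Gamma^{-1}+(K-1)\Delta^2\big\rangle\le(1+\gamma)S(\Gamma).$$

Thus $Q/\tau^2\le(1+\gamma)/S(\Gamma)\le(1+\gamma)(V+\iota J)/V_\ell$. Let $\iota\to0$ in the resulting bound.

**Case (b).** First take $X=\mathbf 1e_1^\top$, $\Lambda=I$ and $U_m=\mathbf 1e_1^\top\in\mathbb R^{T\times J}$. Then $\tau=J$ and $Q=\mathbf 1^\top\Sigma\mathbf 1\le V$. This handles $B=J^2$.

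Next take $X=I$, $\Lambda=\mathrm{Diag}(1,\frac14,\dots,\frac14)$ and $U_m=P_m\Lambda$, so that $\tau=(J+3)/4$. The entries $\Sigma_{tt}$ of cycle $c$ add to $\bar\Gamma_{cc}$, which is at most $V$ for $c=1$ and at most $4V$ otherwise. Hence

$$Q\le\frac{1+\gamma}K\sum_c\Lambda_{cc}^2\bar\Gamma_{cc}\le\frac{(1+\gamma)V\tau}K.$$

This handles $B=K\tau$.

**Case (c).** Take $X=\mathbf 1e_1^\top$, $\Lambda=I$ and $U_m=\pi_me_1^\top$, so that $\tau=J$. The quantity $\pi_m^\top\Sigma\pi_m$ is the variance, averaged over coordinates, of the total upload of the group containing $m$. The $K$ groups are independent, so these variances add to at most $V$. Hence $Q\le(1+\gamma)V/K$. ∎

## D The Value of Memory

### D.1 Proof of Theorem 3

Appendix B shows that $V_\infty\le V^*$. For the converse, take $\Gamma\succ0$ with $R(\Gamma)=1$. Let $D$ be optimal in (15), and now set $a_c=1/D_{cc}$. Then $\Gamma-\mathrm{Diag}(a)\succeq0$ is the Gram matrix of some vectors $w_c$, and

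$$\|w_1+\dots+w_c\|^2\le1-a_1-\dots-a_c=:b_c^2.$$

We have $\Gamma_{11}\le1$. For $c\ge2$, the triangle inequality gives

$$\Gamma_{cc}\le a_c+(b_{c-1}+b_c)^2=2b_{c-1}(b_{c-1}+b_c).$$

Hence $S(\Gamma)\ge\Psi(b)\ge V^*$, and so $V_\infty=V^*$.

For (6), put $q=(K-1)/4$ and

$$\Phi(F)=\int_0^F\frac{du}{q+2\sqrt u}=\sqrt F-\frac q2\ln\Big(1+\frac{2\sqrt F}q\Big).$$

We must bound $|\Phi(V^*)-J|$. Let $y=\sqrt{F_{i-1}}$. From (11) and $1\le\frac2{1+\rho}\le\rho^{-1/2}$,

$$q+(1+y)^2\le F_i\le q\Big(1+\frac1{4y}\Big)+(1+y)^2, \tag{16}$$

where the upper bound is for $i\ge2$. In particular, $F_i\ge i^2$.

Since $\sqrt{q+(1+y)^2}\le1+y+\frac q{2(1+y)}$, the lower bound in (16) gives

$$\Phi(F_i)-\Phi(F_{i-1})\ge\frac{q+2y+1}{q+2y+2+q/(1+y)}\ge1-\frac1{1+y}\ge1-\frac1i.$$

The same bound holds for $i=J$ with $V^*$ in place of $F_J$. Summing gives $\Phi(V^*)\ge J-1-\ln J$.

In the other direction, we treat three kinds of step.

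- *First step.* We have $F_1=\min_\rho\{\frac1{2(1-\rho)}+\frac K{2(1+\rho)}\}=(1+\sqrt K)^2/4$, which equals $q+\sqrt{F_1}$. Concavity of $u\mapsto2u/(q+2u)$ gives $\Phi(F)\le F/(q+\sqrt F)$. Thus $\Phi(F_1)\le1$.
- *Steps $2\le i\le J-1$.* By (16), the increment is at most $\frac{q+q/(4y)+2y+1}{q+2y}\le1+\frac1{2(i-1)}$.
- *Last step.* With $y=\sqrt{F_{J-1}}\ge1$, we have $\Phi(V^*)-\Phi(F_{J-1})\le\frac{4q+2y+1}{q+2y}\le4$.

Summing gives $\Phi(V^*)\le J+4+\ln J$. ∎

### D.2 Proof of Theorem 4

For finite $\ell\ge1$, $\lambda_\ell$ is the largest eigenvalue of the $\ell\times\ell$ tridiagonal matrix with entries $(-1,2,-1)$. Also $\lambda_0=0$ and $\lambda_\infty=4$. Let $\nabla$ be the backward difference, with initial value zero. Then $\|\nabla h\|^2\le\lambda_\ell\|h\|^2$ for every $h$ supported on at most $\ell$ consecutive indices.

*Lower bound.* Let $\Gamma$ be feasible in (4) with $R(\Gamma)=1$. Its Cholesky factor $L$ has $L_{ci}=0$ unless $0\le c-i\le\ell$. Let $H_{ci}=\sum_{c'\le c}L_{c'i}$. Then $L=\nabla H$, and every row of $H$ has norm at most 1.

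Write $H=H'+H''$, where $H'$ keeps the entries with $c-i<\ell$. The columns of $H'$ have support of length at most $\ell$, so $\|\nabla H'\|_F^2\le\lambda_\ell J$. Each column of $H''$ is zero and then constant. Hence $\|\nabla H''\|_F$ equals the norm of the last row of $H''$, which is at most 1. It follows that

$$\mathrm{tr}\,\Gamma=\|L\|_F^2\le(1+\sqrt{\lambda_\ell J})^2.$$

Taking $G=\mathbf 1\mathbf 1^\top$ and applying Cauchy–Schwarz to both terms of $S$,

$$S(\Gamma)\ge\frac{J^2}{\mathbf 1^\top\Gamma\mathbf 1}+\frac{(K-1)J^2}{\mathrm{tr}\,\Gamma}.$$

This proves the lower bound in (7). For $\ell=0$ it gives $V_0\ge KJ^2$, which $\Gamma=I$ attains.

*Upper bound.* For finite $\ell\ge1$, let $h$ be a unit top eigenvector of the tridiagonal matrix, and let $(z_i)_{i\in\mathbb Z}$ be independent standard normals. For $c\ge1$, put $u_c=\sum_{i=0}^{\ell-1}h_iz_{c-i}$. For $\ell=\infty$, put $u_c=(-1)^cz_0$. In both cases set $u_0=0$.

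The covariance $\Gamma'$ of $\nabla u$ has bandwidth $\ell$ and diagonal $(1,\lambda_\ell,\dots,\lambda_\ell)$, and $\mathbf 1_c^\top\Gamma'\mathbf 1_c=1$ for all $c$. For $\Gamma=aI+\Gamma'$,

$$S(\Gamma)R(\Gamma)\le\Big[\frac Ja+(K-1)\Big(1+\frac{J-1}{\lambda_\ell}\Big)\Big](aJ+1).$$

Minimizing over $a>0$ gives the upper bound in (7). ∎

## E Proof of Theorem 5

Fix the masks and a coordinate $j$, and restrict attention to the rounds that transmit $j$. The aggregate noise covariance $\Sigma_j$ is a sum of $n$ independent, identically distributed client terms. Let $\bar\Sigma$ be its mean over the allocation. Let $\Pi_c$ be the averaging projector on the $K_{c,j}$ retained rounds of cycle $c$.

The fresh noise contributes $\bigoplus_c(v/K_{c,j})I$ to $\bar\Sigma$. The stored noise contributes a positive semidefinite matrix. Its diagonal blocks are multiples of the identity and are at least $vI$, because a client appears once per cycle. Its other blocks are constant, by symmetry. It therefore commutes with $\bigoplus_c\Pi_c$ and dominates $v\bigoplus_c(I-\Pi_c)$. Hence

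$$\bar\Sigma^{-1}\preceq\frac1v\bigoplus_c\big[(I-\Pi_c)+K_{c,j}\Pi_c\big].$$

The right side is block diagonal, with diagonal entries at most $2/v$. So every $\chi$ with at most one nonzero entry per cycle satisfies

$$\chi^\top\bar\Sigma^{-1}\chi\le2\|\chi\|^2/v. \tag{17}$$

A client's covariance is supported on at most one round per cycle and has norm at most $v/r+4v/r$. By (17), its norm after conjugation by $\bar\Sigma^{-1/2}$ is at most $10/r$. Lemma 2 and a union bound give $\Sigma_j\succeq(1-\gamma)\bar\Sigma$ for every $j$, except with probability $dTe^{-\gamma^2r/20}$. The scalar case of Lemma 2 gives $|\mathcal W^t|\le(1+\gamma)r$ for every $t$, except with probability $Te^{-\gamma^2r/3}$. The two probabilities add to at most $\beta$.

Outside these events, (17) gives

$$\sum_j\chi_j^\top\Sigma_j^{-1}\chi_j\le\frac{2J}{(1-\gamma)v}=\mu^2,$$

so Lemma 3 gives privacy. In any running sum of coordinate $j$, the stored noise has variance at most $nv/r=Kv$. The fresh noise has variance at most $(1+\gamma)v$ for each cycle with $K_{c,j}>0$. Averaging over $j$ gives $\mathrm{Err}\le(1+\gamma)v(\bar J+K)$. ∎
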